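# Column Weight versus Decoding Energy in Compressive Sensing: A Sharp Threshold in the Information-Friction Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** How sparse can a compressive sensing matrix be if its measurements must be decoded with little energy? Li, Bakshi and Grover decode $O(k)$ measurements of a $k$-sparse vector of length $n$ with $O(\sqrt{nk})$ bit-meters, using $\Theta(\log k)$ non-zero entries per column. We show that this number can be lowered to $(1+o(1))\log\log k/\log\log\log k$, and no further. For every fixed column weight $d$, the energy must exceed $\sqrt{nk}$ by a power of $k$. For large $d$, the best exponent lies between $(Cd)^{-d}$ and $(C/d)^d$ for a constant $C$.

The results concern noiseless measurements of a vector with random support, $k=n^{1-\beta}$, and amplitudes uniform on $[1,2]$, all of whose entries must be recovered to a fixed precision. The lower bound covers all matrix coefficients, all planar layouts, and all decoders with polynomially many nodes and rounds. In both bounds, silence, the choice of a link and local computation are free.

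## I. Introduction

Compressive sensing recovers a vector of length $n$ with $k$ non-zero entries from few linear measurements. Without noise, the computational side of the problem is well understood. SHO-FA [1] uses $O(k)$ measurements and $O(k)$ decoding operations, and [2] obtains similar guarantees. The SHO-FA matrix has constant *column weight*, that is, $O(1)$ non-zero entries per column. A change in one entry of the signal therefore alters only $O(1)$ measurements.

Li, Bakshi and Grover [3] studied the energy of decoding in Grover's information-friction framework [4], which charges each bit for the distance it travels. With $O(k)$ measurements, their multi-stage algorithms use $O(\sqrt{nk})$ bit-meters. These algorithms measure every entry in each of $\Theta(\log k)$ stages, so the column weight is no longer constant. The introduction of [3] also remarks, without proof, that the schemes of [1], [2] are not energy-optimal. This leaves open whether some other scheme has both advantages. We ask: *what is the least column weight that permits decoding with $O(\sqrt{nk})$ bit-meters?*

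We answer this for random supports with $k=n^{1-\beta}$ and amplitudes uniform on $[1,2]$, in the circuit model of Section II. Suppose that $O(k)$ measurements are taken and that every entry must be recovered. We first show that any constant column weight forces a polynomial loss in energy. We then give an algorithm whose loss has the same exponent as our lower bound, up to a factor $e^{O(d)}$ at large column weight $d$. Together, the two bounds place the threshold at

$$d=(1+o(1))\frac{\log\log k}{\log\log\log k}.$$

The result is asymptotic. Our constants are large, and our decoder searches exhaustively inside blocks, so we make no claim about its running time.

Earlier limits on sparse measurement matrices concern the restricted isometry property [5], noisy support recovery [6], or the cost of non-adaptive sensing [7]. They do not involve the geometry of the decoder. For channel codes, Blake and Kschischang [8] bound the energy of circuits that implement a Tanner graph. Blake [9] shows that bounded-degree LDPC codes are energy-optimal up to polylogarithmic factors in Thompson's VLSI model. Our lower bound shows that the analogous statement fails for compressive sensing in the present model. We know of no earlier lower bound relating column weight to decoding energy in compressive sensing, and of no earlier improvement on the column weight in [3].

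Section II defines the model and Section III states the results. Section IV explains the ideas and their origins, and Section V describes the algorithm. Appendices A–C contain the proofs and the formal decoder.

## II. Background and Definitions

Fix $\beta\in(0,1)$, an integer precision $Q\ge2$, and an exponent $\tau\ge4$. All constants, including those in $O(\cdot)$, depend only on these three numbers. Logarithms are natural unless a base is shown. Put

$$k=n^{1-\beta},\qquad p=k/n,\qquad u=\sqrt{n/k},$$

so that $uk=\sqrt{nk}$.

### A. Compressive Sensing

We use the probabilistic sparsity model of [3], with a specified law for the amplitudes.

**Definition 1 (Sparsity Model).** The entries of $X\in\mathbb R^n$ are independent. Each is zero with probability $1-p$ and is otherwise uniform on $[1,2]$.

**Definition 2 (Encoding Matrix, Column Weight).** The measurements are $Y=AX$, where $A\in\mathbb C^{m\times n}$. Let $\Gamma(j)=\{i:A_{ij}\ne0\}$. The *weight* of column $j$ is $|\Gamma(j)|$, and the *average column weight* is $\frac1n\sum_j|\Gamma(j)|$.

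**Definition 3 (Accuracy).** Entry $j$ of a recovery vector $\hat X$ is *wrong* if $|\hat X_j-X_j|>2^{-Q}$. For $2\le K\le k$, the recovery is *$K$-accurate* if fewer than $k/K$ entries are wrong. The case $K=k$, in which no entry is wrong, is *full recovery*.

Up to changing $Q$ by one, full recovery is the relative-error criterion of [3] for the $\ell_\infty$ norm. For an $\ell_q$ norm with finite $q$ and constant $Q$, a constant fraction of the non-zero entries may be lost. That corresponds to constant $K$, for which our lower bound gives no growing loss.

### B. Implementation Model

**Definition 4 (Decoding Circuit).** A decoding circuit has at most $n^\tau$ nodes, placed at distinct points of $\mathbb Z^2$. There are $m$ *input-nodes*, the $i$-th of which stores $Y_i$ exactly, and $n$ *output-nodes*. Any other nodes are *helpers*.

The circuit runs for at most $n^\tau$ rounds. In each round, every node sends to every other node either one bit or nothing. A node's actions are Borel functions of its stored value and of what it has received, including the round and the link on which each bit arrived. At the end, output-node $j$ computes $\hat X_j$ from what it has received.

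**Definition 5 (Bit-meters).** The *bit-meters* $\mu=\mu(X)$ of a run is the sum, over all transmitted bits, of the Euclidean distance from sender to receiver.

Thus silence, the choice of a receiver, and local computation cost nothing, as in the algorithms of [3]. The bound on the number of rounds limits how much the timing of a bit can convey. When speaking of distances, we identify rows with input-nodes and columns with output-nodes.

## III. Main Results

Our first result says that a sparse matrix needs either many more than $k$ rows or many more than $\sqrt{nk}$ bit-meters.

**Theorem 1 (Lower Bound).** *There is a constant $C_1$ with the following property. Let $d\ge1$ be an integer, let $2\le K\le k$, and suppose that*

$$\Delta:=K^{(C_1d)^{-d}}\ge2 .$$

*If $A$ has average column weight at most $d$ and has $m\le\Delta k$ rows, then, in the Sparsity Model, every decoding circuit satisfies*

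$$\Pr\big[\hat X\text{ is }K\text{-accurate and }\mu\le\Delta\sqrt{nk}\,\big]\le e^{-\sqrt k}.$$

By conditioning, the theorem also covers matrices and circuits chosen at random independently of $X$. For constant weight, which includes the matrices of [1], it gives the following.

**Corollary 1 (Constant Column Weight).** *For every fixed $d$ there is $\varepsilon>0$ such that the following holds in the Sparsity Model for large $n$. If $A$ has average column weight at most $d$ and $m\le k^{1+\varepsilon}$, then every decoding circuit that achieves full recovery with probability at least $1/2$ has $\mathbb E\mu\ge\frac13k^{\varepsilon}\sqrt{nk}$.*

The next result shows that the factor $d^{-d}$ in Theorem 1 is correct.

**Theorem 2 (Upper Bound).** *There is a constant $C_2$ such that, for all $n\ge C_2$, all integers $d\ge1600$ and all $2\le K\le k$, there are an encoding matrix and a decoding circuit with the following properties.*

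1. *Every column has weight at most $d$.*
2. *The number of measurements is at most $51k$.*
3. *In the Sparsity Model, with probability at least $1-3/k$, the recovery is $K$-accurate and*
$$\mu\le C_2\,K^{(C_2/d)^d}\sqrt{nk}.$$

The two theorems determine the threshold, including its leading constant.

**Corollary 2 (Sharp Threshold).** *Consider the Sparsity Model. Let $K=K(n)\le k$ tend to infinity, fix $\epsilon\in(0,1)$, and put*

$$d^*=\frac{\log\log K}{\log\log\log K}.$$

*The following hold for large $n$.*

1. *Column weight at most $(1+\epsilon)d^*$ suffices for $K$-accurate recovery with $m=O(k)$ and $\mu=O(\sqrt{nk})$, with probability at least $1-3/k$.*
2. *There is $\Delta=\exp\big((\log K)^{\epsilon+o(1)}\big)$ such that, if the average column weight is at most $(1-\epsilon)d^*$ and $m\le\Delta k$, then $K$-accurate recovery with $\mu\le\Delta\sqrt{nk}$ has probability at most $e^{-\sqrt k}$.*

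For full recovery, the loss below the threshold exceeds every power of $\log n$. So the threshold does not move if polylogarithmic overheads are allowed in $m$ and $\mu$.

## IV. Main Ideas

This section is an informal guide to the proofs.

### A. Lower Bound

Measure distances in units of $u$, and list the rows of a column by increasing distance. Let $\rho$ be the product of the first few distances. Roughly $k\rho^{O(1)}$ sets of rows can occur as these near rows. There are far more columns than that, so at about $k\rho^{-O(d)}$ places, $2d+1$ non-zero entries have the same near rows.

Those rows supply at most $2d$ real equations. Whatever the coefficients are, $\Omega(\log n)$ bits about the positions of these entries remain unknown, and must come from at least as far away as the next row. Low energy therefore forces the next row to lie within distance $\rho^{O(d)}$. Hence each row multiplies $\log\rho$ by at most $O(d)$, while all $d$ rows together must raise it to about $(\log K)/d$.

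To turn this into a bound on bit-meters, we use a randomly shifted grid, as in the stencil argument of [3], [4]. We keep a sparse random set of its cells. This gives a single cut that separates many columns from all their far rows, for any layout. The obstruction itself has a counterpart in Yeo's lower bound for cuckoo hashing [10], where too many keys choose the same cells.

### B. Upper Bound

We keep the nested blocks and the bottom-up order of the Chain Algorithm of [3], but let the blocks grow much faster. With generic coefficients, a block can be decoded once its non-zero entries can be assigned to distinct rows. At the lowest level, we obtain such an assignment from Hall's theorem, as in $d$-ary cuckoo hashing [11].

Each further level gives every column one new row. If a column already has $w$ rows, these can absorb $w$ collisions among the new rows. They act as a *stash* in the sense of Kirsch, Mitzenmacher and Wieder [12], and cost no extra weight. A block with $s$ expected non-zero entries then fails with probability $s^{-\Omega(w)}$. The next block is needed so rarely that it can have size $s^{\Omega(w)}$. Multiplying these exponents gives $d!\,e^{-O(d)}$.

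## V. Algorithm Description

Throughout this section and Appendices B and C, $n$ is large and $d\ge d_0:=1600$.

### A. Stash Algorithm

*1) Stages.* Let $s_*\ge d_0$ be a large absolute constant, fixed in Lemma 5. Put

$$\Pi=\prod_{w=d_0}^{d}\lfloor w/50\rfloor .$$

Let $s_0$ be the least power of $4$ that is at least $\max(s_*,K^{1/\Pi})$, and define

$$w_i=d_0+i,\qquad s_{i+1}=s_i^{\lfloor w_i/50\rfloor}.$$

Let $L$ be the least $i\ge0$ with $s_{i+1}\ge K$. The algorithm has stages $0,\dots,L$. Since $s_{d-d_0+1}=s_0^\Pi\ge K$, we have $w_L\le d$. Also $s_L\le k$: this follows from minimality if $L\ge1$, and from $\Pi\ge32$ if $L=0$. In particular, $L\le\log_2k$.

*2) Blocks.* Divide the columns into at most $2k$ *tiles* of at most $u^2$ columns each. Add empty tiles until the number of tiles is a multiple of $s_L$. There are then at most $3k$ tiles.

Give each tile a square of $\lceil2u\rceil^2$ lattice points. Arrange these squares into nested square *blocks*, where a level-$i$ block consists of $s_i$ tiles, for $0\le i\le L$. Such a block has diameter $O(u\sqrt{s_i})$ and contains at most $s_i$ non-zero entries in expectation. Its *children* are the level-$(i-1)$ blocks inside it.

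### B. Choice of Encoding Matrix

Each level-$0$ block gets $16s_0$ rows, and each of its columns chooses a uniformly random set of $d_0$ of them. For $i\ge1$, each level-$i$ block gets $\sqrt{s_i}$ new rows, and each of its columns chooses one of them uniformly. All choices are independent. They form the *pattern*, that is, the positions of the non-zero entries of $A$. The values of these entries are supplied by Lemma 6.

The *rows of a block* $B$ are its new rows together with those of all blocks inside it. They involve only columns of $B$. A level-$i$ block has between $16s_i$ and $17s_i$ rows. Hence $m\le51k$, and every column has weight $w_L\le d$.

Spread the new input-nodes of each block over its tiles, so that each tile holds at most $16+L$ input-nodes in total. One new input-node of each block is its *hub*. All unused lattice points of the tiles are helpers. Each tile has at least $u^2$ helpers, and the circuit has $O(n)$ nodes.

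A set of columns of $B$ is *matchable* if its members $j$ can be assigned distinct rows of $B$, each lying in the corresponding $\Gamma(j)$. Let $X_B$ be the restriction of $X$ to $B$. The block is *good* if the support of $X_B$ is matchable, and *bad* otherwise.

### C. Decoding Steps

*1) Words.* A *word* has $\lfloor\log_2u^2\rfloor=\lfloor\beta\log_2n\rfloor$ bits. To send a word to a hub, a node sends one bit to the helper indexed by that word in the hub's tile. The helper passes one bit to the hub, which reads the word from the link used. Within a level-$i$ block, this costs $O(u\sqrt{s_i})$ bit-meters.

This is pulse-position modulation in space. It relies on the free choice of a receiver, which [3] uses to deliver a value without paying for its address. Sending words bit by bit instead would multiply the bound in Theorem 2 by $O(\log n)$.

*2) The test.* Split the rows of $B$ into real and imaginary parts. This gives a real matrix $A_B$ on the columns of $B$, with $r\le34s_i$ rows if $B$ has level $i$. The hub collects a rounded vector $\tilde Y$ with

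$$\|\tilde Y-A_BX_B\|_2\le\eta:=n^{-6r^2}.$$

The entries of $A_B$ will lie in $[0,1]$, so this takes $O(r^2)$ words per row. The hub *accepts* if there is a real vector $x$ with matchable support such that $\|A_Bx-\tilde Y\|_2\le\eta$.

*3) Order of the tests.* All level-$0$ blocks run the test. An accepting hub delivers its solution, and a rejecting hub activates its parent. Appendix B gives the formal procedure.

## Appendix A: Proofs of Lower Bound

Assume the hypotheses of Theorem 1. Let $C_0$ be a sufficiently large constant, and put

$$G=36d,\qquad R=K^{\beta/(4(37d)^{d+1})}.$$

Then $\log R/\log\Delta=\frac{\beta}{148d}(C_1/37)^d$. Choose $C_1$ so that this ratio is at least $C_0d$ for all $d\ge1$. Since $\Delta\ge2$,

$$n\ge k\ge K\ge R\ge\max(\Delta,C_0d),\qquad m\le Rk. \tag{1}$$

Moreover, for $1\le\sigma\le(G+1)^d$,

$$R^{G\sigma}\le K^{\beta/4}\le\min(n^{\beta/4},K^{1/4}). \tag{2}$$

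We first find a scale at which many columns share their near rows.

**Lemma 1.** *There are an integer $1\le\sigma\le(G+1)^d$ and a set $J$ of at least $nR^{-2\sigma}$ columns, each of weight at most $d$, such that the sets*

$$\Gamma_0(j)=\{i\in\Gamma(j):\operatorname{dist}(i,j)\le uR^{G\sigma}\},\qquad j\in J,$$

*take at most $kR^{6\sigma}$ distinct values.*

*Proof.* Call column $j$ *regular* if it has weight at most $d$ and, for every integer $\lambda\ge1$, at most $R^{5\lambda}$ input-nodes lie within distance $3uR^\lambda$ of it.

At least $n/(d+1)$ columns have weight at most $d$. A disc of radius $a\ge1$ contains at most $9a^2$ nodes. So the number of input–output pairs at distance at most $3uR^\lambda$ is at most $81mu^2R^{2\lambda}\le81nR^{2\lambda+1}$. The second condition therefore fails for at most

$$81n\sum_{\lambda\ge1}R^{1-3\lambda}\le162n/R^2$$

columns. By (1), at least $n/R$ columns are regular.

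Let $j$ be regular. The *scale* of a row $i\in\Gamma(j)$ is the least integer $\lambda\ge1$ with $\operatorname{dist}(i,j)\le uR^\lambda$. List these rows as $i_1,\dots,i_w$, with scales $\lambda_1\le\dots\le\lambda_w$. Set $\lambda_{w+1}=\infty$ and $\sigma_a=1+\lambda_1+\dots+\lambda_a$.

Let $a\ge0$ be the first index with $\lambda_{a+1}>G\sigma_a$, and put $\sigma(j)=\sigma_a$. For $l<a$ we have $\sigma_{l+1}\le(G+1)\sigma_l$, so $\sigma(j)\le(G+1)^d$. The rows of $j$ within distance $uR^{G\sigma(j)}$ are exactly $i_1,\dots,i_a$.

Since $\sum_{\sigma\ge1}2^{-\sigma}=1$, some value $\sigma$ is taken by at least a $2^{-\sigma}$ fraction of the regular columns. Let $J$ consist of those columns. Then $|J|\ge2^{-\sigma}n/R\ge nR^{-2\sigma}$.

It remains to count the sets $\Gamma_0(j)$. If $\sigma=1$, they are all empty. Otherwise $(\lambda_1,\dots,\lambda_a)$ is one of at most $2^\sigma$ compositions of $\sigma-1$, and $i_1$ is one of $m$ rows. Fix such data arising from some $j\in J$. For every column with these data, $i_l$ lies in the disc of radius $2uR^{\lambda_l}$ about $i_1$. This disc lies within distance $3uR^{\lambda_l}$ of $j$, so it contains at most $R^{5\lambda_l}$ input-nodes. The number of sets is therefore at most $2^\sigma mR^{5(\sigma-1)}\le kR^{6\sigma}$. ∎

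Fix $\sigma$ and $J$ as in Lemma 1. Partition the plane by a uniformly shifted grid of squares of side

$$D=uR^{G\sigma}/2 .$$

Keep each square independently with probability $1/(2d)$, and let $W$ be the set of nodes in kept squares. These choices are independent of $X$.

Let $J_W$ be the set of $j\in J$ such that $j$ lies in $W$ and no row of $\Gamma(j)\setminus\Gamma_0(j)$ does. Call $W$ *useful* if $|J_W|\ge|J|/(8d)$. Let $b_W$ be the number of bits sent into $W$ from outside during the run.

**Lemma 2.** *The set $W$ is useful with probability at least $1/(8d)$. For every fixed $X$, we have $\mathbb E_W b_W\le2\mu/D$.*

*Proof.* A row of $\Gamma(j)\setminus\Gamma_0(j)$ is at distance more than $2D$ from $j$, so it lies in a different square. Hence, for $j\in J$,

$$\Pr[j\in J_W]\ge\frac1{2d}\Big(1-\frac1{2d}\Big)^d\ge\frac1{4d}.$$

Thus $|J_W|/|J|$ lies in $[0,1]$ and has mean at least $1/(4d)$, which gives the first claim. Two nodes at distance $a$ lie in different squares with probability at most $2a/D$. Summing over the transmitted bits gives the second claim. ∎

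The next lemma limits what $t-1$ exact equations reveal about $t$ positions. It places no restriction on the size or precision of the coefficients.

**Lemma 3.** *Let $N\ge t\ge2$ and $a_1,\dots,a_N\in\mathbb R^{t-1}$. Let $T$ be a uniformly random $t$-subset of $\{1,\dots,N\}$. Let $Z=\sum_{j\in T}V_ja_j$, where the $V_j$ are uniform on $[1,2]$ and independent of each other and of $T$. There is a measure $\nu$ of total mass at most $(5t^2)^t/N$ such that*

$$\Pr[T=T_0,\ Z\in F]\le\nu(F)$$

*for every $t$-set $T_0$ and every Borel set $F$.*

*Proof.* For an index set $I$ with $|I|\le t-1$, let $\nu_I$ be the image of Lebesgue measure on $[-2t,2t]^I$ under $\xi\mapsto\sum_{i\in I}\xi_ia_i$. For $I=\emptyset$, this is the unit mass at $0$.

Condition on $T=T_0$. From $(a_j)_{j\in T_0}$, choose a basis $(a_i)_{i\in I}$ of their span that has maximum volume. By Cramer's rule, every $a_j$ with $j\in T_0$ has coordinates in $[-1,1]$ in this basis. So the coordinate vector $\xi$ of $Z$ lies in $[-2t,2t]^I$. It is the sum of $(V_i)_{i\in I}$ and an independent vector, so its density is at most $1$. The conditional law of $Z$ is therefore at most $\nu_I$.

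Take $\nu=\binom Nt^{-1}\sum_{|I|\le t-1}\nu_I$. Its total mass is at most

$$\Big(\frac tN\Big)^t\sum_{l=0}^{t-1}(4tN)^l\le\Big(\frac tN\Big)^t(5tN)^{t-1}\le\frac{(5t^2)^t}{N}. \qquad ∎$$

Put $h_0=kR^{-33d\sigma}$. By (1) and (2),

$$h_0\ge kK^{-1/4}\ge\max(k^{3/4},\,2k/K). \tag{3}$$

**Lemma 4.** *For every fixed useful $W$,*

$$\Pr_X\big[\hat X\text{ is }K\text{-accurate and }b_W\le h_0/R\big]\le2e^{-h_0/4}.$$

*Proof.* Let $t=2d+1\le3d$ and $N=\lfloor R^{-10\sigma}/p\rfloor$. By (1) and (2),

$$N\ge\tfrac12n^{3\beta/4}\ge t,\qquad \tfrac12R^{-10\sigma}\le Np\le R^{-10\sigma}.$$

Also $(5t^2)^t\le R^{6d}\le n^{\beta/4}$, so

$$(5t^2)^t/N\le n^{-\beta/3}. \tag{4}$$

*Forming classes.* Partition $J_W$ according to the value of $\Gamma_0(j)$. Cut each part into *classes* of exactly $N$ columns, discarding fewer than $N$ columns per part. We have $|J_W|\ge nR^{-3\sigma}$, and we discard at most $kR^{6\sigma}N\le nR^{-4\sigma}$ columns. So there are at least $nR^{-4\sigma}/N\ge k$ classes.

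Call a class *crowded* if it contains exactly $t$ non-zero entries. The classes are crowded independently, each with probability

$$\binom Ntp^t(1-p)^{N-t}\ge\frac12\Big(\frac{Np}t\Big)^t\ge2R^{-11\sigma t}\ge2R^{-33d\sigma}.$$

By the Chernoff bound, fewer than $h_0$ classes are crowded with probability at most $e^{-h_0/4}$.

*What $W$ sees.* Condition on which classes are crowded, and suppose there are $h\ge h_0$ of them. Condition also on all entries of $X$ outside these classes. The supports $T_c$ of the crowded classes $c$ are now independent uniform $t$-subsets, with independent uniform amplitudes.

Class $c$ affects the input-nodes in $W$ only through its common set $\Gamma_0$, which has at most $d$ rows. Let $Z_c\in\mathbb R^{2d}$ list the real and imaginary parts of its contribution to those rows, padded with zeros. The pairs $(T_c,Z_c)$ are independent, and each satisfies Lemma 3 with some measure $\nu_c$. The values stored in $W$ are functions of the $Z_c$.

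The *transcript* lists the round, sender, receiver and value of every bit that enters $W$. By induction on the rounds, the transcript and the values stored in $W$ determine all outputs in $W$. The number of transcripts with at most $h_0/R$ bits is at most

$$(2n^{3\tau}+1)^{h_0/R}\le n^{4\tau h/R}.$$

*Counting correct guesses.* If the recovery is $K$-accurate, then by (3) at least $h/2$ crowded classes contain no wrong entry. For each of them, $T_c=\{j\in c:\hat X_j>1/2\}$.

Fix a transcript and a set $\mathcal C$ of at least $h/2$ crowded classes. Condition further on the entries of the crowded classes outside $\mathcal C$. Running the nodes of $W$ on the fixed transcript defines a guess $g((Z_c)_{c\in\mathcal C})$ for $(T_c)_{c\in\mathcal C}$. The sets $g^{-1}(\mathbf T)$ are disjoint for distinct tuples $\mathbf T$. By Lemma 3 and (4), the guess is correct with probability at most

$$\sum_{\mathbf T}\Big(\bigotimes_{c\in\mathcal C}\nu_c\Big)\big(g^{-1}(\mathbf T)\big)\le n^{-\beta|\mathcal C|/3}\le n^{-\beta h/6}.$$

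A union bound over transcripts and sets $\mathcal C$ bounds the conditional probability of the event in the lemma by

$$2^h\,n^{4\tau h/R}\,n^{-\beta h/6}\le e^{-h},$$

provided $C_0$ is large. Adding the Chernoff term completes the proof. ∎

### A. Proof of Theorem 1

Let $\mathcal E$ be the event in the theorem, and fix $X\in\mathcal E$. Then $\mu\le Ruk$. By Lemma 2 and Markov's inequality,

$$\Pr_W[b_W>h_0/R]\le\frac{4kR^{1-G\sigma}}{h_0/R}=4R^{2-3d\sigma}\le\frac4R\le\frac1{16d}.$$

So, with probability at least $1/(16d)$, the set $W$ is useful and $b_W\le h_0/R$. Integrating over $X\in\mathcal E$ and then applying Lemma 4 to each useful $W$ gives

$$\frac{\Pr[\mathcal E]}{16d}\le\Pr_{X,W}\big[\mathcal E,\ W\text{ useful},\ b_W\le h_0/R\big]\le2e^{-h_0/4}.$$

By (1) and (3), $\Pr[\mathcal E]\le k\,e^{-k^{3/4}/4}\le e^{-\sqrt k}$. ∎

### B. Proof of Corollary 1

Apply Theorem 1 with $K=k$ and $\varepsilon=(C_1d)^{-d}$. For large $n$ we have $\Delta=k^\varepsilon\ge2$. Hence $\mu>k^\varepsilon\sqrt{nk}$ with probability at least $1/2-e^{-\sqrt k}\ge1/3$. ∎

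## Appendix B: Decoding Algorithm

**Algorithm 1 (Stash Algorithm).** Initially, exactly the level-$0$ blocks are active. For $i=0,\dots,L$, the hub of each active level-$i$ block $B$ does the following.

1. Send a one-bit request to each input-node of $B$, and receive $\tilde Y$ in words.
2. Run the test of Section V-C.
3. If the test accepts with a vector $x$, send each $x_j>1/2$ to output-node $j$, rounded to the nearest multiple of $2^{-Q}$ in $[1,2]$.
4. If the test rejects and $i<L$, send one bit to the hub of the parent block. This makes the parent active.

Each output-node returns the last value it received, or $0$ if it received none.

Every possible transmission has its own rounds in a fixed schedule, so helpers know which hub to forward to. The schedule has $O(ks_i^2+n)$ rounds at level $i$, and thus at most $n^4$ rounds in all.

## Appendix C: Proofs of Upper Bound

We use the following standard estimate. If $\xi$ is a sum of independent indicators with mean at most $a$, then, for every positive integer $v$,

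$$\Pr[\xi\ge v]\le a^v/v!\le(ea/v)^v. \tag{5}$$

**Lemma 5 (Bad Blocks).** *If $s_*$ is large enough, then, over the pattern and the support of $X$, each level-$i$ block is bad with probability at most*

$$s_i^{-w_i/5}\le s_{i+1}^{-10}.$$

*Proof.* The displayed inequality follows from the definition of $s_{i+1}$. We prove the probability bound by induction on $i$.

Consider a level-$0$ block, and put $M=16s_0$. If the block is bad, Hall's theorem gives a set of $v$ rows, with $d_0\le v\le M$, that contains all level-$0$ rows of more than $v$ support columns. For a fixed set of $v$ rows, the expected number of such columns is at most $s_0(v/M)^{d_0}$. By (5), the block is bad with probability at most

$$\sum_{v=d_0}^M\Big(\frac{eM}v\cdot\frac{es_0}v\Big(\frac vM\Big)^{d_0}\Big)^v=\sum_{v=d_0}^M\Big(\frac{e^2}{16}\Big(\frac vM\Big)^{d_0-2}\Big)^v\le M^{-d_0}\sum_{v\ge1}2^{-v}v^{d_0}.$$

This is at most $s_0^{-d_0/5}$ if $s_*$ is large.

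Now consider a level-$(i+1)$ block. Write $s=s_{i+1}$ and $w=w_i$. We have $w\le s_i$ and $s_i^{32}\le s\le s_i^w$. The block has at most $s$ children, and they are independent. We exclude three events.

* *At least $w$ children are bad.* By induction and (5), this has probability at most $s^{-9w}$.
* *Some child has at least $s_i^3$ non-zero entries.* By (5), this has probability at most $s\cdot s_i^{-s_i^3}\le s^{1-w^2}$.

Outside these two events, the set $U$ of support columns in bad children satisfies $|U|\le ws_i^3\le s^{1/8}$. The level-$(i+1)$ choices are independent of everything considered so far. Expose them for the members of $U$ one at a time. Call a member a *repeat* if an earlier member chose the same new row. Each member is a repeat with conditional probability at most $|U|/\sqrt s$.

* *There are at least $w+1$ repeats.* This has probability at most $(|U|^2/\sqrt s)^{w+1}\le s^{-(w+1)/4}$.

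If none of the three events occurs, we build a matching as follows. Keep the matchings of the good children. Assign each member of $U$ that is not a repeat to its new row. Each repeat has $w$ older rows, all belonging to a bad child and therefore still unused. There are at most $w$ repeats, so they can be assigned distinct older rows greedily.

The block is thus bad with probability at most $3s^{-(w+1)/4}\le s^{-w_{i+1}/5}$. ∎

**Lemma 6 (Coefficients).** *For every pattern, the non-zero entries of $A$ can be chosen with real and imaginary parts in $[0,1]$ so that the following holds for every block $B$. If $A_B$ has $r$ rows and the real vector $z$ is supported on a union of two matchable sets, then*

$$\|A_Bz\|_2\ge n^{-5r^2}\|z\|_2 .$$

*Proof.* View $A$ as a real $2m\times n$ matrix, and choose its entries on the pattern independently and uniformly from $[0,1]$.

Consider an $h\times h$ submatrix whose pattern contains a perfect matching, and put that matching on the diagonal. Let $M_l$ be its $l$-th leading principal minor, with $M_0=1$. Given all other entries, $M_l$ is an affine function of the $l$-th diagonal entry, with slope $M_{l-1}$. Hence $\Pr[|M_l|<\delta|M_{l-1}|]\le2\delta$. Taking $\delta=n^{-4h}$ shows that $|M_h|\ge n^{-4h^2}$, except with probability $2hn^{-4h}$.

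Since $2m\le n$, there are at most $n^{2h}$ submatrices of size $h$. As $\sum_{h\ge1}2hn^{-2h}<1$, some choice of entries satisfies all these determinant bounds. Each such submatrix has operator norm at most $h\le n$, so its least singular value is at least $n^{-5h^2}$.

Now let $T_1$ and $T_2$ be matchable in $B$. Assign $T_1$ to the real parts of its matched rows, and $T_2\setminus T_1$ to the imaginary parts of its matched rows. This gives a submatrix of $A_B$ of the kind above, with column set $T_1\cup T_2$ and size $h\le r$. ∎

**Lemma 7 (Correctness of the Test).** *Fix a pattern, coefficients as in Lemma 6, and the support of $X$.*

1. *If $B$ is good, the test accepts, and every vector $x$ it can return satisfies $\|x-X_B\|_2\le2n^{-r^2}$.*
2. *If $B$ is bad, the test accepts with probability at most $n^{-4}$ over the amplitudes.*

*Proof.* If $B$ is good, then $X_B$ itself passes the test. If $x$ also passes, then $\|A_B(x-X_B)\|_2\le2\eta$. The first claim now follows from Lemma 6.

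Let $B$ be bad, and fix a matchable set $T$. Subsets of $T$ are matchable, so some $j$ in the support of $X_B$ lies outside $T$. The set $\{j\}$ is matchable. By Lemma 6, column $j$ of $A_B$ is at distance at least $n^{-5r^2}$ from the span of the columns in $T$.

If a vector supported on $T$ passes the test, then $A_BX_B$ is within $2\eta$ of that span. Given the other amplitudes, this confines $X_j$ to an interval of length at most $4\eta n^{5r^2}=4n^{-r^2}$. Matchable sets have size at most $r/2$, so there are at most $n^r$ of them. Since $r\ge32$, the union bound gives $4n^{r-r^2}\le n^{-4}$. ∎

### A. Proof of Theorem 2 and Corollary 2

The bounds on the column weight and on $m$ were checked in Section V-B.

*Choosing the pattern.* Let $F_i$ be the number of bad level-$i$ blocks. Blocks of the same level are independent, so by Lemma 5 both the mean and the variance of $F_i$ are at most $3ks_{i+1}^{-10}$. Put

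$$\Phi=\sum_{i<L}s_{i+1}^{7/2}F_i .$$

Then $\mathbb E\Phi\le k$. By the triangle inequality, the standard deviation of $\Phi$ is at most $\sqrt{3k}\sum_is_{i+1}^{-3/2}\le\sqrt k$. Chebyshev's inequality gives $\Pr[\Phi>2k]\le1/k$.

Let $\Psi$ be the number of non-zero entries in bad level-$L$ blocks. The number $\xi_B$ of non-zero entries in a level-$L$ block $B$ is binomial with mean at most $s_L$, so $\mathbb E\xi_B^4\le15s_L^4$. By Cauchy–Schwarz and Lemma 5,

$$\mathbb E\big[\xi_B\mathbf 1_{B\text{ bad}}\big]\le\mathbb E\big[\xi_B^2\mathbf 1_{B\text{ bad}}\big]\le4s_L^2s_{L+1}^{-5}.$$

There are at most $3k/s_L$ such blocks, and they are independent. So the mean and the variance of $\Psi$ are at most $12ks_Ls_{L+1}^{-5}\le kK^{-4}$. Since $K\ge2$,

$$\Pr[\Psi\ge k/K]\le\frac{kK^{-4}}{(k/(2K))^2}\le\frac1k .$$

Hence there is a pattern for which $\Phi\le2k$ and $\Psi<k/K$ with probability at least $1-2/k$ over the support. Fix this pattern, and choose the coefficients by Lemma 6.

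There are at most $n$ blocks. By Lemma 7, with probability at least $1-3/k$, these two inequalities hold and no bad block passes the test. We work on this event.

*Accuracy.* A bad block above level $0$ has a bad child, because otherwise the children's matchings could be combined. By induction on the level, every bad block is active and rejects.

Take a column whose level-$L$ block is good, and let $B$ be the lowest good block containing it. Either $B$ has level $0$ or it has a bad child. In both cases $B$ is active and accepts.

By Lemma 7, every accepting hub sends values to exactly the non-zero entries of its block, each with error at most $2^{-Q-1}+2n^{-r^2}\le2^{-Q}$. So only non-zero entries of bad level-$L$ blocks can be wrong. There are $\Psi<k/K$ of these.

*Bit-meters.* An active level-$i$ block moves $O(s_i^3)$ words. It also moves $O(s_i)$ further bits, counting requests, deliveries, and the activation bits from its children. Its cost is therefore $O(us_i^{7/2})$. At most $3k/s_0$ blocks are active at level $0$, and at most $F_i$ at level $i+1$. Thus

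$$\mu=O\big(uks_0^{5/2}+u\Phi\big)=O\big(K^{3/\Pi}\sqrt{nk}\big).$$

Since $\lfloor w/50\rfloor\ge w/100$ for $w\ge d_0$,

$$\Pi\ge\frac{d!}{d_0!\,100^d}\ge\Big(\frac d{100\,e\,d_0}\Big)^d .$$

So $3/\Pi\le(C_2/d)^d$ for a suitable $C_2$. This proves Theorem 2.

*The threshold.* Let $\alpha,c>0$ be fixed. If $d=(\alpha+o(1))d^*$, then

$$(cd)^d=(\log K)^{\alpha+o(1)}.$$

For $d=\lfloor(1+\epsilon)d^*\rfloor$, this gives $K^{(C_2/d)^d}\to1$, and Theorem 2 yields the first part of Corollary 2. For $d=\lceil(1-\epsilon)d^*\rceil$, the quantity $\Delta$ of Theorem 1 satisfies $\log\Delta=(\log K)^{\epsilon+o(1)}$. In particular $\Delta\ge2$ for large $n$, and Theorem 1 yields the second part. ∎

## References

[1] M. Bakshi, S. Jaggi, S. Cai and M. Chen, "SHO-FA: Robust compressive sensing with order-optimal complexity, measurements, and bits," arXiv:1207.2335, 2012.

[2] S. Pawar and K. Ramchandran, "A hybrid DFT-LDPC framework for fast, efficient and robust compressive sensing," in *Proc. Allerton Conference*, 2012.

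[3] T. Li, M. Bakshi and P. Grover, "Energy-efficient decoders for compressive sensing: Fundamental limits and implementations," arXiv:1411.4253, 2014.

[4] P. Grover, "'Information-friction' and its implications on minimum energy required for communication," arXiv:1401.1059, 2014.

[5] J. Nelson and H. L. Nguyen, "Sparsity lower bounds for dimensionality reducing maps," arXiv:1211.0995, 2012.

[6] W. Wang, M. J. Wainwright and K. Ramchandran, "Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices," arXiv:0806.0604, 2008.

[7] S. Dutta and P. Grover, "Adaptivity provably helps: Information-theoretic limits on $l_0$ cost of non-adaptive sensing," arXiv:1602.04260, 2016.

[8] C. Blake and F. R. Kschischang, "On the energy complexity of LDPC decoder circuits," arXiv:1502.07999, 2015.

[9] C. Blake, "Energy-time optimal decoding using expander-graph LDPC codes and mesh network architecture," arXiv:2611.07336, 2026.

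[10] K. Yeo, "Cuckoo hashing in cryptography: Optimal parameters, robustness and applications," arXiv:2306.11220, 2023.

[11] D. Fotakis, R. Pagh, P. Sanders and P. Spirakis, "Space efficient hash tables with worst case constant access time," *Theory of Computing Systems*, vol. 38, 2005.

[12] A. Kirsch, M. Mitzenmacher and U. Wieder, "More robust hashing: Cuckoo hashing with a stash," *SIAM Journal on Computing*, vol. 39, 2010.
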